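\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\ct}[1]{\langle #1\rangle}
\newcommand{\nrm}[1]{\|#1\|_\infty}

\begin{document}
\title{A short proof of backward stability for the second barycentric
formula with a small Lebesgue constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, with no loss in the constants, of the theorem of
Mascarenhas and Camargo that the second barycentric formula with perturbed nodes
and weights is backward stable, provided that the Lebesgue constant times the
relative errors in the node distances, the weights and the arithmetic is small.
\end{abstract}

\section{Introduction}

Given nodes $x_0<\dots<x_n$ and nonzero weights $w_0,\dots,w_n$, the second
barycentric formula interpolates the values $y_0,\dots,y_n$ by the rational
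function
\begin{equation}\label{formula}
q(x;\vv x,\vv y,\vv w):=
\sum_{k=0}^n\frac{w_ky_k}{x-x_k}\Bigg/\sum_{k=0}^n\frac{w_k}{x-x_k},
\end{equation}
with $q(x_k;\vv x,\vv y,\vv w):=y_k$. A computer departs from this formula in
two ways:
\begin{itemize}
\item It stores approximations $\hat{\vv x}$ and $\hat{\vv w}$ in place of the
vectors $\vv x$ and $\vv w$.
\item It rounds each operation when it evaluates $q$ at a point $\hat x$.
\end{itemize}

Higham \cite{Hig04} analyzed the rounding errors in the polynomial case, and
found that the formula is not backward stable in general. Mascarenhas and Camargo
\cite[Theorem 1]{MC14} allowed for both kinds of error. They proved that if the
errors times the Lebesgue constant are small, then the computed number is exactly
$q(x;\vv x,\tilde{\vv y},\vv w)$, where $x$ is close to $\hat x$ and each
$\tilde y_k$ is a small relative perturbation of $y_k$. Their article \cite{MC17}
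has a similar result for the first barycentric formula. Later, Fuda, Campagna and
Hormann \cite{FCH} studied the forward and backward stability of general
quotients of sums. To our knowledge that analysis keeps the nodes fixed, and
\cite{MC14} has the only earlier proof of the full theorem.

The delicate part of the theorem is the choice of $x$: every difference $x-x_k$
must be relatively close to $\hat x-\hat x_k$, however near $\hat x$ is to a
node. In \cite{MC14}, whose results we number as in the arXiv version, $x$ is the
image of $\hat x$ under a piecewise linear bijection. Lemma 1 there estimates
this map piece by piece, by convexity and by a case analysis of linear fractional
functions. Corollary 3 merges the endpoints into the lists of nodes, checks that
the new lists are sorted and distinguishes three positions of $\hat x$. The map
then enters a general perturbation result, Theorem 3, which is applied to
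auxiliary weights and values.

Our proof needs no map, and it neither sorts the perturbed nodes nor locates
$\hat x$ among them. Each requirement on $x$ confines it to an interval. These
intervals meet pairwise, by the triangle inequality, and so they have a common
point. After that we compare each computed term with the exact term at this
point. The comparison is a condensed form of the calculation in
\cite[Theorem 3]{MC14}, and we count rounding errors by the method of
\cite{Hig04}. The fact about intervals is the elementary one-dimensional case of
Helly's theorem \cite{Helly}, which also underlies McShane's extension of
Lipschitz functions \cite{McShane}. Our contribution is to notice that it
replaces the construction and the analysis of the bijection.

Section \ref{sec_bound} states the theorem. Section \ref{sec_proof} proves it,
without relying on any outside result.

\section{The upper bound on the backward error}\label{sec_bound}

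We work in the setting of \cite{MC14}. The reference nodes and weights come with
an interval $[x^-,x^+]$, and the perturbed ones with an interval
$[\hat x^-,\hat x^+]$. Nodes may lie outside these intervals, and the endpoints
may or may not be nodes. The $\hat x_k$ are distinct, the $w_k$ and $\hat w_k$
are nonzero, and
\begin{gather}
\sum_{k=0}^n\frac{w_k}{x-x_k}\neq0
\quad\text{for }x\in[x^-,x^+]\setminus\{x_0,\dots,x_n\},\label{no_poles}\\
\hat x_k=\hat x^-\ \Rightarrow\ x_k=x^-
\qquad\text{and}\qquad
\hat x_k=\hat x^+\ \Rightarrow\ x_k=x^+,\label{ends}\\
\hat x^-<\hat x_m<\hat x^+\quad\text{for some node }\hat x_m.\label{inner}
\end{gather}
Conditions \eqref{no_poles}--\eqref{inner} follow at once from the hypotheses
(3) and (10)--(16) of \cite{MC14}.

To treat nodes and endpoints alike we write $x_{n+1}:=x^-$ and $x_{n+2}:=x^+$,
and likewise with hats. These are only labels, and they imply no order. From now
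on the indices $i$ and $j$ run from $0$ to $n+2$, whereas $k$ runs from $0$ to
$n$. The errors in the positions, in the distances and in the weights are
measured by
\begin{equation}\label{errors}
\rho:=\max_i|x_i-\hat x_i|,\qquad
\delta:=\max_{\hat x_i\neq\hat x_k}
\left|\frac{x_i-x_k}{\hat x_i-\hat x_k}-1\right|,\qquad
\zeta_k:=\frac{w_k}{\hat w_k}-1.
\end{equation}
The Lebesgue constant is
\[
\Lambda:=\sup\bigl\{\,|q(x;\vv x,\vv y,\vv w)|\ :\
x\in[x^-,x^+],\ \nrm{\vv y}\le1\,\bigr\}.
\]
Since $q$ reproduces constant data, $\Lambda\ge1$.

The $\hat x_k$, $\hat w_k$ and $y_k$ are floating point numbers, and
$\fl(q(\hat x;\hat{\vv x},\vv y,\hat{\vv w}))$ is the output of the usual
algorithm. This returns $y_k$ if $\hat x=\hat x_k$. Otherwise it computes the
differences $d_k:=\fl(\hat x-\hat x_k)$, forms the terms $\hat w_k/d_k$ and
$\hat w_ky_k/d_k$, accumulates the two sums in any order, and divides. We use the
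standard model of arithmetic with machine precision $\epsilon$, without underflow
or overflow: each operation multiplies the exact result by a factor
$(1+\xi)^{\pm1}$ with $|\xi|\le\epsilon$.

\begin{theorem}[Mascarenhas and Camargo]\label{thm_main}
Suppose that \eqref{no_poles}--\eqref{inner} hold, that $(2n+4)\epsilon<1$, and
that
\begin{equation}\label{small}
(\delta+Z)\Lambda+Z<1,\qquad\text{where}\qquad
Z:=\frac{\nrm{\bm\zeta}+(n+2)\epsilon}{1-(n+2)\epsilon}.
\end{equation}
Then for each floating point number $\hat x\in[\hat x^-,\hat x^+]$ the algorithm
does not divide by zero, and there are $x\in[x^-,x^+]$ with $|x-\hat x|\le\rho$
and $\bm\alpha,\bm\nu\in\mathbb R^{n+1}$ such that
\begin{equation}\label{backward}
\fl(q(\hat x;\hat{\vv x},\vv y,\hat{\vv w}))=q(x;\vv x,\tilde{\vv y},\vv w)
\qquad\text{for}\qquad\tilde y_k:=y_k(1+\alpha_k)(1+\nu_k),
\end{equation}
\begin{equation}\label{bounds}
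\nrm{\bm\alpha}\le\frac{(1+\Lambda)(\delta+Z)}{1-Z-(\delta+Z)\Lambda}
\qquad\text{and}\qquad
\nrm{\bm\nu}\le\frac{(2n+4)\epsilon}{1-(2n+4)\epsilon}.
\end{equation}
\end{theorem}

This implies Theorem 1 of \cite{MC14}, which has the same $\delta$, $Z$ and
$\Lambda$ and the same bounds, except for $2n+5$ in place of $2n+4$. The number
$2n+5$ is the sum of $n+3$ roundings for a term of the numerator and $n+2$ for a
term of the denominator. We count the final division as well, but we save two
roundings because $d_k$ is common to both terms.

\section{The stability of the terms of the formula}\label{sec_proof}

We first find the point $x$, and then prove Theorem \ref{thm_main} by comparing
the computed terms with the exact terms at $x$.

\begin{lemma}\label{lem_point}
If \eqref{ends} and \eqref{inner} hold, $\delta<1$ and
$\hat x\in[\hat x^-,\hat x^+]$, then there is $x\in[x^-,x^+]$ such that
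$|x-\hat x|\le\rho$ and, for all $i$,
\begin{equation}\label{point}
x-x_i=(1+\eta_i)(\hat x-\hat x_i)\qquad\text{with}\qquad|\eta_i|\le\delta.
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem_point}.}
The displacements $e_i:=x_i-\hat x_i$ satisfy
\[
|e_i-e_j|\ \le\ \delta|\hat x_i-\hat x_j|\ \le\
\delta|\hat x-\hat x_i|+\delta|\hat x-\hat x_j|.
\]
When $i$ or $j$ labels a node, the first inequality is the definition of
$\delta$, or \eqref{ends} if an endpoint coincides with that node. For the two
endpoints, add the inequalities which link them to the node $\hat x_m$ between
them.

Hence the closed intervals with centers $e_i$ and radii $\delta|\hat x-\hat x_i|$
meet pairwise. Each of them also meets $[-\rho,\rho]$, which contains its center.
The largest left endpoint $h$ of these $n+4$ intervals therefore exceeds no right
endpoint, and so it lies in all of them. For $x:=\hat x+h$ we obtain
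$|x-\hat x|\le\rho$ and
\[
|(x-x_i)-(\hat x-\hat x_i)|=|h-e_i|\le\delta|\hat x-\hat x_i|,
\]
which is \eqref{point}. As $1+\eta_i>0$, the cases $i=n+1$ and $i=n+2$ give
$x^-\le x\le x^+$. \qed

\bigskip
For the rounding errors we use Stewart's notation $\ct p$, which stands for a
product of $p$ factors $(1+\xi)^{\pm1}$, possibly a different one at each
occurrence (see \cite[Chapter 3]{Hig02}). Each factor lies between $1-\epsilon$
and $1/(1-\epsilon)$. Thus, if $p\epsilon<1$ then
$1-p\epsilon\le\ct p\le1/(1-p\epsilon)$, and
\begin{equation}\label{counter}
|(1+t)\ct p-1|\le\frac{|t|+p\epsilon}{1-p\epsilon}\qquad\text{for all }t.
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{thm_main}.}
By \eqref{small} and $\Lambda\ge1$ we have $\delta<1$, $Z<1$ and $\Lambda s<1$,
for $s:=(\delta+Z)/(1-Z)$. Take $x$ from Lemma \ref{lem_point}. If
$\hat x=\hat x_k$ for some $k$ then $x=x_k$ by \eqref{point}, and
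\eqref{backward} holds with $\bm\alpha=\bm\nu=0$. Otherwise $x$ is not a node,
and the exact terms $u_k:=w_k/(x-x_k)$ have a nonzero sum by \eqref{no_poles}.

Each term goes through at most $n$ additions, so the computed denominator is
$\sum c_k$, with $c_k:=\hat w_k\ct{n+1}/d_k$, and the computed numerator is
\[
\sum\hat w_ky_k\ct{n+2}/d_k=\sum c_ky_k\ct{2n+3}.
\]
Since $d_k=(\hat x-\hat x_k)\ct1$, the ratio of a computed term to the exact one
is
\[
r_k:=\frac{c_k}{u_k}=\frac{1+\eta_k}{(1+\zeta_k)\ct{n+2}}.
\]
The numerator of the last fraction is within $\delta$ of $1$, and by
\eqref{counter} its denominator is within $Z$ of $1$. Therefore $|r_k-1|\le s$.
Because $q$ is linear in the data and reproduces constants,
\[
R:=\frac{\sum c_k}{\sum u_k}=q(x;\vv x,\vv r,\vv w)
\qquad\text{satisfies}\qquad|R-1|\le\Lambda s<1.
\]
In particular $\sum c_k\ne0$, and the final division returns
\[
\frac{\sum c_ky_k\ct{2n+4}}{\sum c_k}
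=\frac{\sum u_k\,y_k\,(r_k/R)\,\ct{2n+4}}{\sum u_k}.
\]
This is \eqref{backward}, with $1+\alpha_k:=r_k/R$ and with $1+\nu_k$ the factor
$\ct{2n+4}$ in the $k$th term. The bounds \eqref{bounds} follow from
\eqref{counter} with $t=0$ and from
\[
|\alpha_k|=\frac{|r_k-R|}{|R|}\le\frac{s+\Lambda s}{1-\Lambda s}
=\frac{(1+\Lambda)(\delta+Z)}{1-Z-(\delta+Z)\Lambda}.
\]
\qed

\end{document}
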